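\documentclass{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}

\begin{document}

\title{A Short Proof of the Formula for the Precision of~Single-Type Solutions to~the~Multi-Dimensional Knapsack Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Precision of Single-Type Solutions: A Short Proof}
\institute{}

\maketitle

\begin{abstract}
We consider how much of the optimal value of an integer knapsack problem with $m$ constraints and $n$ item types can be guaranteed by packing items of a single type. Chirkov, Gribanov and Zolotykh found this fraction exactly, by a reduction to the known case $m=1$. We give a short direct proof of their formula. It applies one elementary inequality for unit fractions to each constraint, and it yields the case $m=1$ instead of assuming it. The worst problems are given explicitly and have rational data.
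\end{abstract}

\section{Introduction}

A simple way to fill a knapsack is to choose one type of items and take as many copies as fit. For one constraint, the worst-case ratio of the best such solution to the optimum was determined in \cite{KK92,CS06}. Chirkov, Gribanov and Zolotykh \cite{CGZ} extended the result to $m$ constraints. Their exact formula shows that the ratio tends to $0.591355\ldots/m$ as the number of types grows.

Here we prove this formula from the definitions. The idea is to treat all items of one type in an optimal solution as a single block, and to ask how many copies of that block fit into the knapsack. If the answer is $k$, then the block is worth at most $1/k$ of the best single-type solution, and it uses more than $1/(k+1)$ of some capacity. These two facts turn the problem at once into an inequality for unit fractions, whose proof takes a few lines. That proof is included, so no outside result is needed.

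\section{Definitions}

Let $m,n\ge 1$, $A=(a_{ij})\in\RR_+^{m\times n}$, $b\in\RR_+^m$ and $c\in\RR_+^n$, where the subscript $+$ indicates non-negative entries. The {\em integer $m$-dimensional knapsack problem} is
$$
cx\to\max \qquad \text{s.t. } Ax\le b,\quad x\in\ZZ_+^n .
$$
Let $\beta$ be its optimal value. Let $\gamma$ be the {\em approximate solution value}, i.e. the maximum of $cx$ over the feasible points with at most one non-zero coordinate. In terms of the unit vectors $e_j$,
$$
\gamma=\max_j\, c\,v^{(j)},\qquad v^{(j)}=\Bigl(\min_{i:~a_{ij}>0}\floor{b_i/a_{ij}}\Bigr)e_j .
$$
The {\em precision} is $\alpha(A,b,c)=\gamma/\beta$. For these quantities to be defined, we assume that $A$ has no zero column and that $\beta>0$. As in \cite{CGZ}, $\alpha_{mn}$ denotes the infimum of $\alpha(A,b,c)$ over all problems with given $m$ and $n$.

The answer is expressed through the numbers $1,2,6,42,1806,\dots$ and the sums of their reciprocals:
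$$
\delta_1=1,\qquad \delta_{t+1}=\delta_t(\delta_t+1),\qquad
S_p=\sum_{t=1}^{p}\frac1{\delta_t},\qquad S_0=0 .
$$

\section{Previous work}

The equality $\alpha_{1n}=1/S_n$ is due to Kohli and Krishnamurti \cite{KK92} and to Chirkov and Shevchenko \cite{CS06}; for related results see \cite{KK95,CKPP}.

The only proof for general $m$ known to us is the one in \cite{CGZ}. It takes the one-dimensional theorem as given. It then modifies the matrix until the problem becomes a direct product of one-dimensional problems, estimates the precision of such a product, and optimizes the sizes of the factors by a convexity argument. Its worst problems are products of one-dimensional ones, whose weights involve a root $\mu_p$ of the equation $\sum_{t=1}^p 1/(\delta_t+\mu_p)=1$.

We keep two ideas from \cite{CGZ}: each type is charged to a single constraint, and the worst problem spreads the types evenly over the constraints. The one-dimensional theorem, the modification of the problem, the estimate for products and the roots $\mu_p$ are not needed. The optimization over the sizes is replaced by counting terms.

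The inequality of Lemma~\ref{lemma_fractions} and the idea of its proof are classical. The bound by the whole series $S_\infty=1.69103\dots$ goes back to the bin packing analyses of Baker and Coffman \cite{BC} and Lee and Lee \cite{LL}. The argument, which looks at the first departure from the sequence $\{\delta_t\}$, can be found for instance in \cite[Sect.~5]{Sharma} and \cite[Sect.~E.4]{GK}. Variants with a bounded number of terms appear in \cite{Epstein,FAY,KOW}. Our contribution is the direct passage between this inequality and the $m$-dimensional problem.

\section{Preliminaries}

Since $1/(\delta_j+1)=1/\delta_j-1/\delta_{j+1}$, for every $t\ge1$ we have
\begin{equation}
\sum_{j<t}\frac1{\delta_j+1}=1-\frac1{\delta_t}.
\label{f_telescope}
\end{equation}

\begin{lemma}\label{lemma_fractions}
If $k_1,\dots,k_p$ are positive integers and $\sum\limits_{j=1}^p\dfrac1{k_j+1}<1$, then $\sum\limits_{j=1}^p\dfrac1{k_j}\le S_p$.
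\end{lemma}

\begin{proof}
Let $k_1\le\dots\le k_p$, and take the largest $t\le p$ such that $k_j=\delta_j$ for all $j<t$. By (\ref{f_telescope}), $\sum_{j\ge t}1/(k_j+1)<1/\delta_t$. In particular, $k_t\ge\delta_t$, which settles the case $t=p$. If $t<p$, then $k_t\ne\delta_t$, so $k_j\ge\delta_t+1$ for all $j\ge t$, and
$$
\sum_{j\ge t}\frac1{k_j}
=\sum_{j\ge t}\Bigl(1+\frac1{k_j}\Bigr)\frac1{k_j+1}
<\Bigl(1+\frac1{\delta_t+1}\Bigr)\frac1{\delta_t}
=\frac1{\delta_t}+\frac1{\delta_{t+1}} .
$$
Adding the first $t-1$ terms gives $\sum_{j=1}^p 1/k_j<S_{t+1}\le S_p$. \qed
\end{proof}

\section{The main result}

Write $n=qm+r$ with $0\le r<m$. Let $T_{mn}$ be the sum of the first $n$ terms of the non-increasing sequence
\begin{equation}
\underbrace{\frac1{\delta_1},\dots,\frac1{\delta_1}}_{m},\quad
\underbrace{\frac1{\delta_2},\dots,\frac1{\delta_2}}_{m},\quad
\underbrace{\frac1{\delta_3},\dots,\frac1{\delta_3}}_{m},\quad\dots,
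\label{f_list}
\end{equation}
so that $T_{mn}=(m-r)S_q+rS_{q+1}$.

\begin{theorem}[\cite{CGZ}]\label{theorem_main}
For all $m,n\ge1$ we have $\alpha_{mn}=1/T_{mn}$, and the infimum is attained.
\end{theorem}

For $m=1$ the theorem says that $\alpha_{1n}=1/S_n$. Substituting this into $T_{mn}$, we obtain for $n\ge m$ the formula as it is written in \cite{CGZ}:
$$
\alpha_{mn}
=\Bigl(\frac{m-r}{\alpha_{1q}}+\frac{r}{\alpha_{1,q+1}}\Bigr)^{-1}
=\frac{\alpha_{1q}}{m+r\Bigl(\dfrac{\alpha_{1q}}{\alpha_{1,q+1}}-1\Bigr)} .
$$
For $n<m$, where that expression would involve the undefined $\alpha_{10}$, the theorem gives $\alpha_{mn}=1/n$.

We prove the lower and the upper bound on $\alpha_{mn}$ in turn.

\begin{lemma}\label{lemma_lower}
Every problem satisfies $\beta\le\gamma\,T_{mn}$.
\end{lemma}

\begin{proof}
Let $x$ be an optimal solution. For each $j$ with $x_j>0$ the point $x_je_j$ is feasible; let $k_j\ge1$ be the largest integer for which $k_jx_je_j$ is feasible. Then
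$$
c_jx_j\le\frac{\gamma}{k_j}
\qquad\text{and}\qquad
a_{ij}x_j>\frac{b_i}{k_j+1}\quad\text{for some row } i .
$$
Assign $j$ to one such row, and let $J_i$ be the set of indices assigned to row $i$. If $J_i$ is non-empty, then
$$
b_i\sum_{j\in J_i}\frac1{k_j+1}<\sum_{j\in J_i}a_{ij}x_j\le b_i ,
$$
so $b_i>0$ and $\sum_{j\in J_i}1/(k_j+1)<1$. By Lemma~\ref{lemma_fractions},
$$
\beta=\sum_{i=1}^m\sum_{j\in J_i}c_jx_j
\le\gamma\sum_{i=1}^m\sum_{j\in J_i}\frac1{k_j}
\le\gamma\sum_{i=1}^m S_{|J_i|} .
$$
Written out, the last sum has at most $n$ terms, and each $1/\delta_t$ occurs in it at most $m$ times. It is therefore at most $T_{mn}$, the sum of the $n$ largest terms of (\ref{f_list}). \qed
\end{proof}

\begin{lemma}\label{lemma_upper}
For all $m,n\ge1$ there is a problem with $\beta\ge T_{mn}$ and $\gamma\le1$.
\end{lemma}

\begin{proof}
Write each $j\in\{1,\dots,n\}$ as $j=(t-1)m+i$ with $1\le i\le m$, and put
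$$
c_j=\frac1{\delta_t},\qquad a_{ij}=\frac1{\delta_t+1}.
$$
Let all other entries of $A$ be zero, and let $b=A\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Then $\mathbf 1$ is feasible, so $\beta\ge c\mathbf 1=T_{mn}$. By (\ref{f_telescope}), every $b_i$ is less than $1$. Hence at most $\delta_t$ items of type $j$ fit, and their value is at most $1$. Thus $\gamma\le1$. \qed
\end{proof}

Lemmas~\ref{lemma_lower} and~\ref{lemma_upper} prove Theorem~\ref{theorem_main}. The estimates and the limit obtained in \cite{CGZ} follow at once.

\begin{corollary}
For $n\ge m$,
$$
\frac{\alpha_{1,\ceil{n/m}}}{m}\le\alpha_{mn}\le\frac{\alpha_{1,\floor{n/m}}}{m}.
$$
If $n/m\to\infty$, in particular if $m$ is fixed and $n\to\infty$, then $m\,\alpha_{mn}\to1/S_\infty=0.591355\dots$
\end{corollary}

\begin{proof}
We have $mS_{\floor{n/m}}\le T_{mn}\le mS_{\ceil{n/m}}$, and $S_p$ converges because $\delta_{t+1}\ge2\delta_t$. \qed
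\end{proof}

\section{Conclusion}

We derived the exact value of $\alpha_{mn}$ for all $m$ and $n$ from a telescoping sum and one inequality for unit fractions. The value has a simple reading. In units of the approximate solution value, each constraint can contribute the terms $1,\frac12,\frac16,\frac1{42},\dots$, one for each type charged to it, and a worst problem collects the $n$ largest of the available terms.

\end{document}
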